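\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\jz}{\langle z\rangle}
\newcommand{\Lie}{\operatorname{Lie}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\firr}{f_{\mathrm{irr}}}
\newcommand{\frev}{f_{\mathrm{rev}}}
\newcommand{\Stot}{\dot S_{\mathrm{tot}}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{\LARGE\bfseries Identifiable Onsager matrices for dissipative dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
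Driven dissipative systems are commonly modeled by an energy landscape, a symmetric dissipation matrix, and an antisymmetric matrix $W$ that generates the irreversible motion. Zhu, Soh, Pavliotis and Li proved that in dimension $D$ a banded $W$ with $D-1$ free entries is universal, and that the landscape and the reversible and irreversible drifts are unique. Their theorem does not determine $W$ or control its size. Here we use $D-1$ functions as a vector potential and take $W$ to be its curl. This form is again universal. For every uniformly elliptic system with Lipschitz coefficients and a Lyapunov function of quadratic growth, it has exactly one solution $W$ that is square integrable in the steady state. The error in $W$ is controlled by the error in the fitted coefficients, up to a logarithm. No convexity, contractivity or closeness to equilibrium is assumed. The band has to be given up: for $D\ge3$ there is a linear system whose stationary current is missed, with relative error at least one, by every banded model with integrable $W$. For additive noise we also show that the entropy production rate bounds the mean square of the identified matrix, and that a representation with a bounded antisymmetric matrix exists.
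\end{abstract}

\section{Introduction}

Polymers in flow, active matter and stochastic optimization algorithms settle into steady states that carry probability currents. Data-driven models based on the generalized Onsager principle~\cite{chen,yu} describe such systems by a potential $V$, a symmetric matrix $M$ and an antisymmetric matrix $W$. The departure from equilibrium is encoded in $W$. To interpret a learned $W$, or to compare it across experiments, one needs to know that the dynamics determines it and that a small fitting error cannot change it much.

The existence of such representations is well understood. Following Ao~\cite{ao}, Ma, Chen and Fox~\cite{mcf} showed, under an integrability condition, that every diffusion with stationary density $\rho=e^{-V}$ has one. Barp et al.~\cite{barp} removed that condition, and Lee and Trutnau~\cite{lt} recently treated currents of low regularity. Uniqueness is known for linear systems with constant matrices~\cite{kat}, while its failure for nonlinear systems is a recognized difficulty~\cite{zhouli}. The closest result to ours is the main theorem of Zhu, Soh, Pavliotis and Li~\cite{uidd}, which underlies their framework UIDD. Using a decomposition of Feng and Shang~\cite{fs}, they showed that $W$ can be taken to have bandwidth one, so that $D-1$ scalar functions suffice in dimension $D$. They also showed that $V$ and the reversible and irreversible drifts are unique.

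That theorem leaves $W$ itself undetermined: adding $e^{V}$ times a constant banded antisymmetric matrix does not change the dynamics. A growth condition removes this ambiguity, and standard neural networks impose one automatically. We show, however, that for $D\ge3$ even the condition $W\in L^1(\rho)$ destroys the universality of the banded form. Table~\ref{tab} summarizes the situation.

\begin{table}[htbp]
\centering\small
\begin{tabular}{l|c|c|c|c}
\toprule
Form of $W$ & Functions & Universal & Some $W\in L^2(\rho)$ & $W$ unique\\
\midrule
Unconstrained~\cite{barp,lt,mcf} & $D(D-1)/2$ & yes & not asserted & no\\
Banded~\cite{uidd} & $D-1$ & yes & can fail & no\\
Curl, \eqref{eq:curl} & $D-1$ & yes & always & yes, in $L^2(\rho)$\\
\bottomrule
\end{tabular}
\caption{Representation theorems applied to dissipative systems (Assumption~\ref{as:diss}) in dimension $D\ge3$.}
\label{tab}
\end{table}

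We introduce a form in which $W$ is the curl of a vector potential with $D-1$ components. The curl form is universal under the hypotheses of~\cite{uidd}. For dissipative systems it contains exactly one square-integrable $W$, and this matrix depends stably on the coefficients. The main difficulty is that $\rho$ is not explicit away from equilibrium, so hypotheses on the Hessian of $V$ cannot be checked. We obtain the required estimate from the stochastic flow of the equation, using only hypotheses on its coefficients.

We then examine two classes of systems. For linear systems, the identified matrix is the classical constant one, and no pointwise linear constraint on $W$ can replace the curl condition. For nonlinear systems with additive noise, the estimates sharpen and a bounded representation exists.

\section{Results}

\subsection{Curl Architecture}

Let $D\ge2$ and consider the It\^o stochastic differential equation (SDE) on $\R^D$
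\begin{equation}\label{eq:sde}
\dot\Z_t=g(\Z_t)+\sigma(\Z_t)\dot\B_t,\qquad M=\sigma\sigma^\top/2 .
\end{equation}
As in~\cite{mcf,uidd}, we seek a decomposition
\begin{equation}\label{eq:dec}
g=-(M+W)\nabla V+\nabla\cdot M+\nabla\cdot W,
\end{equation}
where $W$ is antisymmetric and $(\nabla\cdot W)_i=\sum_j\partial_jW_{ij}$. We call $W$ a \emph{curl}, and write $W=\dd A$, if
\begin{equation}\label{eq:curl}
W_{ij}=\partial_iA_j-\partial_jA_i
\end{equation}
for a vector field $A$. Every $C^1$ curl on $\R^D$ has exactly one $C^1$ potential with
\begin{equation}\label{eq:gauge}
A_D\equiv0,\qquad z\cdot A(z)=0\ \text{ whenever } z_D=0
\end{equation}
(Methods~\ref{app:univ}). The irreversible motion is therefore described by $A_1,\dots,A_{D-1}$.

\paragraph{Stationary Density and Entropy Production}
Let $\rho$ be the stationary density of \eqref{eq:sde}. On $\Omega=\{\rho>0\}$ put
\[
V=-\log\rho,\qquad \frev=-M\nabla V+\nabla\cdot M,\qquad \firr=g-\frev .
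\]
The stationary current $J=g\rho-\nabla\cdot(M\rho)$ is divergence free and equals $\rho\firr$ on $\Omega$. With this $V$, \eqref{eq:dec} says that $J=\nabla\cdot(\rho W)$. For invertible $M$, the local and global entropy production rates (EPR) are~\cite{dp}
\[
\dot s_{\mathrm{tot}}=\firr^\top M^{-1}\firr,\qquad \Stot=\int\dot s_{\mathrm{tot}}\,\rho .
\]
We write $\norm{\cdot}$ for the norm of $L^2(\rho)$, $\jz=(1+|z|^2)^{1/2}$, and $|W|^2=\sum_{i<j}W_{ij}^2$ for antisymmetric $W$.

\paragraph{Mathematical Characterization}
We use two assumptions, stated in full in Methods~\ref{app:theory}. Assumption~\ref{as:basic} is that of~\cite{uidd}: the coefficients $g\in C^1$ and $\sigma\in C^2$ are globally Lipschitz, and the invariant distribution is unique and has a $C^2$ density. Assumption~\ref{as:diss} expresses dissipativity: $M$ is bounded and uniformly positive definite, and $g$ has a Lyapunov function of quadratic growth, with all bounds given by a constant $K$. The Lyapunov condition holds, for example, if $g(z)\cdot z\le b-a|z|^2$ with $a>0$. It places no restriction on the dynamics in a bounded region.

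\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:basic} hold.
\begin{enumerate}
\item[(i)] \textup{Universality.} There is $A\in C^1(\Omega)$ such that $W=\dd A$ is $C^1$ and \eqref{eq:dec} holds on $\Omega$ with $V=-\log\rho$. If $\Omega=\R^D$, as is the case when $M$ is positive definite, then $A$ can be chosen to satisfy \eqref{eq:gauge}.
\item[(ii)] \textup{Approximation.} Let $\Omega=\R^D$, $\nu\in\{0,1\}$ and $\norm{\jz^\nu\firr}<\infty$. Then there are $A^n\in C_c^\infty$ such that $W^n=\dd A^n$ satisfies
\[
\norm{\jz^\nu(-W^n\nabla V+\nabla\cdot W^n-\firr)}\to0 .
\]
\end{enumerate}
Let Assumption~\ref{as:diss} hold as well.
\begin{enumerate}
\item[(iii)] \textup{Identifiability.} Exactly one pair $(V,W)$ satisfies \eqref{eq:dec} on $\R^D$ with $V\in C^2$, $\int e^{-V}=1$, and $W$ a $C^1$ curl in $L^2(e^{-V})$. It has $V=-\log\rho$, and $W$ is the unique minimizer of $\norm{W}$ among all antisymmetric solutions of \eqref{eq:dec}. Moreover,
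\[
\norm{W}^2\le C\int\jz^2\dot s_{\mathrm{tot}}\,\rho\le C',
\]
where $C$ and $C'$ depend only on $K$ and $D$. Part (ii) applies with $\nu=1$, and then $\norm{W^n-W}\to0$.
\item[(iv)] \textup{Stability.} Let $\tilde M\in C^1$, $\tilde V\in C^2$ and a $C^1$ curl $\tilde W$ satisfy
\[
|\tilde M|+|\nabla\tilde M|+|\nabla\tilde V|+|\tilde W|+|\nabla\tilde W|\le\Lambda\jz^m
\]
for some $\Lambda\ge1$ and $m\ge0$. Let $\tilde g$ be the drift they define through \eqref{eq:dec}, and let $\tilde f_{\mathrm{irr}}=-\tilde W\nabla\tilde V+\nabla\cdot\tilde W$. If $0<\varepsilon\le1/2$ and
\[
\norm{g-\tilde g}+\norm{M-\tilde M}+\norm{\nabla\cdot(M-\tilde M)}\le\varepsilon,
\]
then, with $C$ depending only on $K$, $D$ and $m$,
\[
\norm{\nabla V-\nabla\tilde V}+\norm{\firr-\tilde f_{\mathrm{irr}}}+\norm{W-\tilde W}\le C\Lambda^3\,\varepsilon\log^{m+1/2}(1/\varepsilon).
\]
\end{enumerate}
\end{theorem}

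Thus for a dissipative system all of $M$, $V$, $W$ and the normalized $A$ are determined by the dynamics. By uniqueness, $W$ vanishes exactly at equilibrium and transforms as a tensor under rigid motions. In particular, it does not depend on how the coordinates are ordered.

The norm in (iv) is the one used in training. If $\tilde M=M$, the expected loss of log-likelihood per unit time on stationary trajectories is $\frac14\norm{M^{-1/2}(g-\tilde g)}^2$. With $V$ and $M$ at their true values, the approximations in (iii) can also be realized by tanh networks with $D-1$ outputs (Methods~\ref{app:char}).

The Lyapunov condition in (iii) cannot be replaced by a bound on the tails of $\rho$. Methods~\ref{app:example} gives an SDE with $M=I$, bounded $\firr$ and $\rho\le Ce^{-|z|^2/2}$ that satisfies Assumption~\ref{as:basic} and has no square-integrable $W$ of any form.

\subsection{Linear Case}

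A stable linear drift with constant positive definite $M$ can be written as $g=-(M+W_*)Sz$, where $S^{-1}$ is the stationary covariance and $W_*$ is constant and antisymmetric~\cite{kat}. A constant matrix is a square-integrable curl, so Theorem~\ref{thm:main} returns $W=W_*$. The same systems show that the band in~\cite{uidd}, or any other sparsity pattern, cannot be kept.

\begin{theorem}\label{thm:linear}
Let $\mathcal E$ be a proper linear subspace of the antisymmetric matrices, and let $E\ne0$ be antisymmetric and orthogonal to $\mathcal E$. Consider $g=-(I+E)z$ and $M=I$, for which $\rho$ is the standard Gaussian and $\Stot=2|E|^2$.
\begin{enumerate}
\item[(a)] Let $\tilde W\in C^1\cap L^1(\rho)$ take values in $\mathcal E$, and let $\tilde g$ be the drift of the model $(M,V,\tilde W)$. Then
\[
\norm{g-\tilde g}^2=\Stot+\norm{\tilde f_{\mathrm{irr}}}^2 .
\]
\item[(b)] Let $D\ge3$, let $\mathcal E$ consist of the matrices of bandwidth one, and let $E=e_1e_3^\top-e_3e_1^\top$. For every $C^1$ probability density $\tilde\rho$ and every $\mathcal E$-valued $\tilde W\in C^1\cap L^1(\tilde\rho)$, the current $\tilde J=\nabla\cdot(\tilde\rho\tilde W)$ satisfies
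\[
\int|J-\tilde J|\ge\int|J| .
\]
\end{enumerate}
\end{theorem}

By (a), once the landscape is correct, the best constrained fit has zero entropy production. By (b), changing the landscape or the noise does not help a banded model to recover the current. This applies to the parameterization in~\cite{uidd}, where the entries of $W$ are tanh networks. It does not contradict the theorem of~\cite{uidd}, which allows arbitrary growth of $W$, or the approximation of the drift on compact sets.

\subsection{Additive Noise}

For constant $\sigma$, the weight and the logarithm in Theorem~\ref{thm:main} can be removed, and pointwise bounds become available.

\begin{theorem}\label{thm:add}
Let Assumptions~\ref{as:basic} and~\ref{as:diss} hold with constant $\sigma$.
\begin{enumerate}
\item[(a)] The matrix of Theorem~\ref{thm:main}(iii) satisfies $\norm{W}^2\le C\Stot$. If a model with the regularity and growth in Theorem~\ref{thm:main}(iv) has $\tilde M=M$ and a bounded curl $\tilde W$, then
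\[
\norm{W-\tilde W}\le C(1+\sup|\tilde W|)\,\norm{g-\tilde g}.
\]
Here $C$ depends only on $K$ and $D$.
\item[(b)] For some $c>0$, outside a ball, $g\cdot\nabla V\le-c|z|^2$ and $|\nabla V|\le|z|/c$.
\item[(c)] \eqref{eq:dec} holds with a bounded antisymmetric $C^1$ matrix field.
\end{enumerate}
\end{theorem}

Part (b) says that, outside a ball, the landscape at finite noise is a strict Lyapunov function for the noise-free dynamics. The matrix in (c) is not claimed to be a curl.

\section{Discussion}

Replacing the band by a curl keeps the number of unknown functions and makes the whole Onsager matrix $M+W$ a stable function of the dynamics. The computational price is one more derivative of the network that represents the irreversible part. Our results concern representation and population-level error; we do not study optimization or finite samples.

Several questions remain. We have not tracked the dependence of the constants on $K$ and $D$. The curl condition uses the Euclidean metric, so the identified $W$ is not covariant under general changes of coordinates. We do not know whether this $W$ is itself bounded for additive noise. Finally, parts (iii) and (iv) of Theorem~\ref{thm:main} do not cover degenerate or unbounded noise.

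\appendix
\section*{Methods}

\section{Comparison to Existing Results}

\paragraph{Representation Theorems}
The Fourier construction in~\cite{mcf} makes $\rho W$ a curl, and~\cite[Theorem 2.7]{lt} obtains $\rho W$ in a local Sobolev space from Poisson equations. Recovering $W$ then requires division by $\rho$, which gives no control in the tails. We impose the curl condition on $W$ itself. Duffield~\cite{duf} extends~\cite{mcf} to time-dependent marginals and proves uniqueness of a scalar field, with the antisymmetric field left free. Li, Zhu and Li~\cite{lzl} identify Onsager factorizations of mesoscopic dynamics, up to scaling, when the operators are independent of the state. The uniqueness of $V$, $\frev$ and $\firr$ is already part of~\cite{uidd}.

\paragraph{Weighted Hodge Theory}
Selecting the solution of least norm is the classical idea of Hodge theory. For a weight $e^{-V}$ on $\R^D$, existence and uniqueness depend on spectral properties of the Witten Laplacian, which are usually derived from hypotheses on the derivatives of $V$; see~\cite{john}. Our main new estimate, Proposition~\ref{prop}, makes no hypothesis on $V$.

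\paragraph{Techniques}
Stochastic flows were used to prove vanishing of cohomology by Elworthy and Rosenberg~\cite{er} and by Li~\cite{xmli}, under moment stability of the flow. We allow the flow to expand, run it for a finite time, and finish with the Poincar\'e lemma. The smoothing estimate uses Wang's Harnack inequality and his interpolation argument~\cite{wang}. The passage from hypercontractivity to a defective logarithmic Sobolev inequality without reversibility appears in Monmarch\'e and Wang~\cite{mw}. Lemma~\ref{lem:onto} is Malgrange's argument~\cite{mal}, the cutoff arguments go back to Gaffney~\cite{gaf}, and the orthogonality behind \eqref{eq:pyth} is familiar from~\cite{bkr}.

\section{Theoretical Results}\label{app:theory}

\begin{assumption}\label{as:basic}
The coefficients $g\in C^1(\R^D;\R^D)$ and $\sigma\in C^2(\R^D;\R^{D\times D})$ are globally Lipschitz. The SDE has a unique invariant distribution, and it has a density $\rho\in C^2(\R^D)$.
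\end{assumption}

\begin{assumption}\label{as:diss}
There is $K\ge1$ that bounds $|g(0)|$ and the Lipschitz constants of $g$ and $\sigma$, and there is $U\in C^2(\R^D)$, such that
\begin{gather*}
K^{-1}I\le M\le KI,\qquad K^{-1}\jz^2\le U\le K\jz^2,\\
|\nabla^2U|\le K,\qquad g\cdot\nabla U\le K-K^{-1}|z|^2 .
\end{gather*}
\end{assumption}

Let $L=g\cdot\nabla+M:\nabla^2$ be the generator and $P_t$ the Markov semigroup. We write $f=\firr$ and $\norm{\cdot}_p$ for the norm of $L^p(\rho)$. Under Assumption~\ref{as:diss}, positive constants $c,C$ depend only on $K$ and $D$ unless stated otherwise.

We use two standard facts. First, for Lipschitz coefficients, a probability density $\rho'$ with $\int Lu\,\rho'=0$ for all $u\in C_c^\infty$ is invariant. This is Echeverr\'ia's theorem~\cite[Theorem 4.9.17]{ek}. Second, $\rho$ solves
\begin{equation}\label{eq:fpe}
\nabla\cdot\big(M\nabla\rho+(\nabla\cdot M-g)\rho\big)=0 .
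\end{equation}
When $M$ is positive definite, nonnegative solutions satisfy the Harnack inequality and interior H\"older estimates~\cite[Theorems 8.20 and 8.24]{gt}. In particular, $\rho>0$. The Harnack constant on a ball of radius $r$ depends only on $D$, the ellipticity bounds and $r\sup|\nabla\cdot M-g|$, taken over the ball of radius $4r$.

We identify vector fields with $1$-forms and antisymmetric matrices with $2$-forms. Let $\dd$ be the exterior derivative, $\iota_X$ the contraction with $X$, and $\delta_0=-\sum_i\iota_{e_i}\partial_i$. On $\Omega$, the formal adjoint of $\dd$ in $L^2(\rho)$ is
\[
\delta=\rho^{-1}\delta_0\rho=\delta_0+\iota_{\nabla V},\qquad \delta^2=0 .
\]
For a $2$-form, $\delta W=\nabla\cdot W-W\nabla V$. Hence \eqref{eq:fpe} reads $\delta f=0$, and \eqref{eq:dec} reads $\delta W=f$. Note that $f\in C^1(\Omega)$. The Lie derivative is
\[
\Lie_X=\dd\iota_X+\iota_X\dd=\partial_X+\mathcal R(\nabla X),
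\]
where $\partial_X$ acts on components and $(\mathcal R(B)\omega)(v_1,\dots,v_k)=\sum_i\omega(v_1,\dots,Bv_i,\dots,v_k)$. For $C^1$ forms of degree $k\ge1$ on $\R^D$, the Poincar\'e lemma states that
\begin{equation}\label{eq:poincare}
\omega=\dd\mathcal K\omega+\mathcal K\dd\omega,\qquad (\mathcal K\omega)(z)=\int_0^1s^{k-1}\iota_z\big(\omega(sz)\big)\,ds .
\end{equation}
Finally, for $R\ge1$ we fix cutoffs $\chi_R\in C_c^\infty$ with $0\le\chi_R\le1$, $\chi_R=1$ on $\{|z|\le R\}$, and
\begin{equation}\label{eq:cut}
|\nabla\chi_R|\le C\jz^{-1}\mathbf 1_{\{|z|\ge R\}} .
\end{equation}

\subsection{Universality and Approximation}\label{app:univ}

Only Assumption~\ref{as:basic} is used here. We need three lemmas.

\begin{lemma}\label{lem:reg}
If a $2$-form $\omega\in H^{-1}_{\mathrm{loc}}(\Omega)$ satisfies $\dd\omega=0$ and $\delta\omega\in C^1(\Omega)$, then $\omega\in C^1(\Omega)$.
\end{lemma}

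\begin{proof}
We have $-\Delta\omega=\dd\delta_0\omega=\dd(\delta\omega-\iota_{\nabla V}\omega)$ with $\nabla V\in C^1$. Interior regularity for $\Delta$ gives $\omega\in L^2_{\mathrm{loc}}$ and then $\omega\in H^1_{\mathrm{loc}}$. It also shows that $\omega\in W^{1,p}_{\mathrm{loc}}$ implies $\omega\in W^{2,p}_{\mathrm{loc}}$ for $2\le p<\infty$. Iterating with the Sobolev embedding, we reach some $p>D$.
\end{proof}

\begin{lemma}\label{lem:onto}
Let $Q=-\Delta+\partial_b+N$ act on vector-valued functions on $\Omega$, where $b$ is a $C^1$ vector field and $N$ is a continuous matrix. Then $Q:H^2_{\mathrm{loc}}(\Omega)\to L^2_{\mathrm{loc}}(\Omega)$ is onto.
\end{lemma}

\begin{proof}
A continuous linear map between Fr\'echet spaces is onto if its transpose is injective and has weak-$*$ closed range. A subspace of the dual is weak-$*$ closed if its intersection with the polar of each neighborhood of zero is so~\cite[Chapter 37]{tre}. Here the transpose $Q'$ acts on compactly supported $\varphi\in L^2$, and each polar is a bounded subset of $H^{-2}$ with supports in a fixed compact set $S\subset\Omega$.

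Let $\hat S$ be the union of $S$ and those components of $\Omega\setminus S$ that are relatively compact in $\Omega$. This set is compact. Suppose that $Q'\varphi$ is supported in $S$. On $\Omega\setminus S$ we have $\varphi\in H^2_{\mathrm{loc}}$ and, locally, $|\Delta\varphi|\le C(|\varphi|+|\nabla\varphi|)$. By unique continuation~\cite{aron}, $\varphi$ vanishes on every component on which it vanishes in an open subset. Hence $\varphi$ is supported in $\hat S$. Taking $S=\emptyset$ shows that $Q'$ is injective.

As a map from $L^2(\hat S)$ to $H^{-2}(\R^D)$, $Q'$ is an injective compact perturbation of the isometry $1-\Delta$. Therefore $\norm{\varphi}_{L^2}\le C_S\norm{Q'\varphi}_{H^{-2}}$. Weak compactness of balls in $L^2(\hat S)$ now gives the required closedness.
\end{proof}

\begin{lemma}\label{lem:orth}
Let $\Omega=\R^D$, $f\in L^1(\rho)$, $u\in H^1_{\mathrm{loc}}$ and $|\nabla u||f|\in L^1(\rho)$. Then $\int\nabla u\cdot f\,\rho=0$.
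\end{lemma}

\begin{proof}
Let $u_n=\max(-n,\min(u,n))$. Since $\delta f=0$, we have $\int\nabla(\chi_Ru_n)\cdot f\,\rho=0$. Let $R\to\infty$ and then $n\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The current $J$ is $C^1$ and divergence free on $\R^D$. Define
\[
\Psi_{ij}(z)=\int_0^1s^{D-2}\big(J_i(sz)z_j-J_j(sz)z_i\big)\,ds .
\]
Then $\nabla\cdot\Psi=\int_0^1\frac{d}{ds}\big(s^{D-1}J(sz)\big)\,ds=J$, so $\delta(\Psi/\rho)=f$ on $\Omega$. Lemma~\ref{lem:onto} applies to $\dd\delta+\delta\dd=-\Delta+\Lie_{\nabla V}$. It gives a $2$-form $\Xi\in H^2_{\mathrm{loc}}$ with
\[
\dd\delta\Xi+\delta\dd\Xi=\Psi/\rho .
\]
Put $W=\dd\delta\Xi$. Applying $\delta$ yields $\delta W=f$, and Lemma~\ref{lem:reg} gives $W\in C^1$. Use Lemma~\ref{lem:onto} again to solve $\Delta u=\nabla\cdot\delta\Xi$, and put $A=\delta\Xi-\nabla u$. Then $\dd A=W$, and $-\Delta A=\delta_0W$ is continuous, so $A\in C^1$.

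Now let $W$ be any closed $C^1$ $2$-form on $\R^D$, and write $z=(z',z_D)$. Define $A_D=0$ and
\begin{equation}\label{eq:axial}
A_j(z)=\int_0^{z_D}W_{Dj}(z',s)\,ds+\sum_{i<D}\int_0^1s\,z_iW_{ij}(sz',0)\,ds,\qquad j<D .
\end{equation}
Clearly $\partial_DA_j=W_{Dj}$ and \eqref{eq:gauge} holds. Closedness gives $\partial_iW_{Dj}-\partial_jW_{Di}=\partial_DW_{ij}$. Together with \eqref{eq:poincare} on $\{z_D=0\}$, this shows that $\dd A=W$. Two potentials satisfying \eqref{eq:gauge} differ by $\nabla u$, where $u$ depends only on $z'$ and $z'\cdot\nabla u=0$. Such a $u$ is constant, so the normalized potential is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $v$ be a vector field with $\norm{\jz^{-\nu}v}<\infty$ and $\int v\cdot\delta\dd A\,\rho=0$ for all $A\in C_c^\infty$. By duality it suffices to prove that $\int v\cdot f\,\rho=0$.

The distribution $\omega=\dd v\in H^{-1}_{\mathrm{loc}}$ satisfies $\dd\omega=0$ and $\delta\omega=0$, so it is $C^1$ by Lemma~\ref{lem:reg}. Hence
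\[
\norm{\chi_R\omega}^2=\int v\cdot\delta(\chi_R^2\omega)\,\rho\le2\norm{\chi_R\omega}\,\norm{\,|\nabla\chi_R|\,v}.
\]
The last factor tends to zero by \eqref{eq:cut}. Thus $\omega=0$, and $v=\nabla u$ with $u\in H^1_{\mathrm{loc}}$. Lemma~\ref{lem:orth} finishes the proof.
\end{proof}

\subsection{Stationary Density and Smoothing}

In this subsection and the next, both assumptions hold.

\begin{lemma}\label{lem:smooth}
There is $\kappa>0$, depending only on $K$ and $D$, such that
\begin{equation}\label{eq:tail}
\int e^{\kappa|z|^2}(1+|\nabla V|^2)\,\rho\le C .
\end{equation}
For $p>1$ and $\eta>0$ there are $T$ and $C$, depending also on $p$ and $\eta$, such that for all bounded $u\ge0$,
\begin{equation}\label{eq:smooth}
P_Tu(z)\le Ce^{\eta|z|^2}\norm{u}_p .
\end{equation}
\end{lemma}

\begin{proof}
Since $U\ge0$ and $|\nabla^2U|\le K$, we have $|\nabla U|^2\le2KU$. So there are positive constants $a,b,c_0$ with $LU\le b-aU$ and $\nabla U^\top M\nabla U\le c_0U$. Put $\theta=a/(2c_0)$ and $\vartheta(s)=\theta e^{-a(t-s)/2}$ for $0\le s\le t$. Then $(\partial_s+L)e^{\vartheta U}\le b\vartheta e^{\vartheta U}$. It\^o's formula and Fatou's lemma give
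\begin{equation}\label{eq:exp}
P_te^{\theta U}\le e^{2b\theta/a}\exp(\theta e^{-at/2}U).
\end{equation}
By invariance and concavity, $\int\min(e^{\theta U},n)\rho\le\int\min(P_te^{\theta U},n)\rho$. Letting $t\to\infty$ and then $n\to\infty$ gives $\int e^{\theta U}\rho\le C$.

Let $B$ be the ball with center $z$ and radius $r=1/\jz$. On $8B$ we have $|\nabla\cdot M-g|\le C/r$. Caccioppoli's inequality for \eqref{eq:fpe} gives $\int_B|\nabla\rho|^2\le Cr^{-2}\int_{2B}\rho^2$, and Harnack's inequality gives $\sup_{2B}\rho\le C\inf_{2B}\rho$. Hence
\[
\int_B|\nabla V|^2\rho\le C\jz^2\int_B\rho .
\]
For $x\in B$ we have $\big||x|^2-|z|^2\big|\le3$. Summing over a Besicovitch cover by such balls proves \eqref{eq:tail} with $\kappa=\theta/(2K)$.

The coefficients are Lipschitz, and $\sigma$ is bounded and uniformly invertible. Under these conditions, \cite[Theorem 1.1(2)]{wang} provides $p_0>1$, depending only on $K$ and $D$, such that
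\[
(P_1u(z))^{p_0}\le e^{C|z-y|^2}P_1(u^{p_0})(y)\qquad\text{for all }z,y .
\]
Apply this to $u^{q/p_0}$ with $q\ge p_0$, use Jensen's inequality, and integrate in $y$ over a ball $\{|y|\le C\}$ of $\rho$-mass at least $1/2$. We get $(P_1u)^q\le Ce^{CU}\norm{u}_q^q$, with $C$ independent of $q$. Fix $q$ so large that $C/q\le\theta$. Then \eqref{eq:exp} yields
\begin{equation}\label{eq:q}
P_{1+t}u\le C\exp(\theta e^{-at/2}U)\norm{u}_q .
\end{equation}
In particular, $\norm{P_\tau u}_{2q}\le C\norm{u}_q$ for some $\tau=\tau(K,D)$. Since $P_\tau$ is a contraction on $L^1(\rho)$, interpolation gives, for $0\le\lambda\le1$,
\begin{equation}\label{eq:interp}
\norm{P_\tau u}_s\le C^\lambda\norm{u}_r,\qquad 1-\frac1r=\lambda\Big(1-\frac1q\Big),\quad 1-\frac1s=\lambda\Big(1-\frac1{2q}\Big).
\end{equation}
As long as $r\le q$, each application of $P_\tau$ multiplies $1-1/r$ by a fixed factor larger than one. So $P_{n\tau}$ maps $L^p(\rho)$ boundedly into $L^q(\rho)$ for some $n$. Composing with \eqref{eq:q} for large $t$ proves \eqref{eq:smooth}.
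\end{proof}

Call the coefficients \emph{smooth} if their derivatives of every positive order exist and are bounded. In that case the SDE has a smooth stochastic flow $\phi_t$, and its spatial derivatives have all moments bounded uniformly in $z$ and locally uniformly in $t$~\cite[Chapter 4]{kun}. By Gronwall's inequality, the bound on $\mathbb E|\nabla\phi_t|^p$ involves only $K,D,p,t$. The next lemma reduces our estimates to this case.

\begin{lemma}\label{lem:moll}
There are smooth coefficients $g_n,\sigma_n$ that satisfy both assumptions, with a constant depending only on $K$ and $D$, and whose stationary densities $\rho_n$ converge to $\rho$ locally uniformly. If $\sigma$ is constant, then $\sigma_n=\sigma$.
\end{lemma}

\begin{proof}
Mollify $g$ and $\sigma$ at scale $1/n$. The results converge uniformly and have no larger Lipschitz constants. So Assumption~\ref{as:diss} holds for large $n$, with the same $U$ and a larger constant. The Lyapunov function gives an invariant distribution, which by ellipticity is unique and has a smooth density $\rho_n$. These densities are tight by Lemma~\ref{lem:smooth}. By the Harnack and H\"older estimates they are locally bounded and equicontinuous. Any limit point $\rho'$ is a probability density with $\int Lu\,\rho'=0$ for $u\in C_c^\infty$. Hence $\rho'=\rho$.
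\end{proof}

\begin{lemma}\label{lem:hardy}
If $\sigma$ is constant, then $\norm{\jz u}^2\le C(\norm{\nabla u}^2+\norm{u}^2)$ for all $u\in C_b^\infty$.
\end{lemma}

\begin{proof}
By a cutoff we may take $u\in C_c^\infty$, and by Lemma~\ref{lem:moll} we may then take smooth coefficients. Let $h\in C_b^\infty$ with $\inf h>0$ and $\int h\rho=1$, and write $\Ent(h)=\int h\log h\,\rho$. For this $h$, \eqref{eq:interp} is an equality at $\lambda=0$. Differentiating its logarithm there gives
\[
\Big(1-\frac1{2q}\Big)\Ent(P_\tau h)\le\Big(1-\frac1q\Big)\Ent(h)+C .
\]
For additive noise $|\nabla\phi_t|\le e^{Kt}$ in operator norm, so $|\nabla P_th|^2\le e^{2Kt}\,P_th\;P_t(|\nabla h|^2/h)$. Consequently,
\[
\Ent(h)-\Ent(P_\tau h)=\int_0^\tau\!\!\int\frac{|M^{1/2}\nabla P_th|^2}{P_th}\,\rho\,dt\le C\int\frac{|\nabla h|^2}{h}\,\rho .
\]
The two inequalities give $\Ent(h)\le C\int|\nabla h|^2h^{-1}\rho+C$. The entropy inequality gives $\kappa\int|z|^2h\rho\le\Ent(h)+\log\int e^{\kappa|z|^2}\rho$. Take $h$ proportional to $u^2+\epsilon$ and let $\epsilon\to0$.
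\end{proof}

\subsection{Mathematical Characterization}\label{app:char}

Existence, uniqueness and stability all follow from one estimate.

\begin{proposition}\label{prop}
Let $\nu=1$, or let $\nu=0$ and $\sigma$ be constant. Every closed $2$-form $\omega\in C^1\cap L^2(\rho)$ satisfies
\[
\norm{\omega}\le C\norm{\jz^\nu\delta\omega}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: transport by the flow.} Assume for now that the coefficients are smooth. For a form $\alpha\in C_c^\infty$ of degree $k\in\{2,3\}$, let $\alpha_t=\mathbb E\,\phi_t^*\alpha$ be the expected pullback. Then $\alpha_t\in C_b^\infty$, locally uniformly in $t$, and $\dd\alpha_t=(\dd\alpha)_t$. Let $\sigma_i$ be the columns of $\sigma$, and let $g_0=g-\frac12\sum_i\partial_{\sigma_i}\sigma_i$ be the Stratonovich drift. It\^o's formula for forms~\cite[Section 4.9]{kun} and the semigroup property give
\[
\partial_t\alpha_t=\mathcal A\alpha_t,\qquad \mathcal A=\Lie_{g_0}+\tfrac12\sum_i\Lie_{\sigma_i}^2 .
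\]
Since Lie derivatives commute with $\dd$,
\begin{equation}\label{eq:G}
\mathcal A=\dd G+G\dd,\qquad G=\iota_{g_0}+\tfrac12\sum_i\iota_{\sigma_i}\Lie_{\sigma_i},\qquad |G\alpha|\le C(\jz|\alpha|+|\nabla\alpha|).
\end{equation}
Next expand $\Lie_X=\partial_X+\mathcal R(\nabla X)$ and use $\nabla(\partial_XX)=\partial_X\nabla X+(\nabla X)^2$. The second derivatives of $\sigma$ cancel, leaving
\[
\mathcal A=L+\mathcal R(\nabla g)+\sum_i\Big[\mathcal R(\nabla\sigma_i)\partial_{\sigma_i}+\tfrac12\mathcal R(\nabla\sigma_i)^2-\tfrac12\mathcal R\big((\nabla\sigma_i)^2\big)\Big],
\]
where $L$ acts on components. Hence $|(\mathcal A-L)\alpha|\le C(|\alpha|+|\nabla\alpha|)$. Invariance gives $\int L|\alpha_t|^2\rho=0$, and so $\int\langle\alpha_t,L\alpha_t\rangle\rho\le-K^{-1}\norm{\nabla\alpha_t}^2$. Therefore
\[
\frac{d}{dt}\norm{\alpha_t}^2\le-c\norm{\nabla\alpha_t}^2+C\norm{\alpha_t}^2 .
\]
Let $T$ be the time in \eqref{eq:smooth} for $p=4/3$ and $\eta=\kappa/4$. Gronwall's inequality gives $\int_0^T(\norm{\alpha_t}^2+\norm{\nabla\alpha_t}^2)\,dt\le C\norm{\alpha}^2$. By \eqref{eq:G}, together with Lemma~\ref{lem:hardy} when $\nu=0$,
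\begin{equation}\label{eq:Gbound}
\int_0^T\norm{\jz^{-\nu}G\alpha_t}\,dt\le C\norm{\alpha}.
\end{equation}

\emph{Step 2: a homotopy formula.} H\"older's inequality and \eqref{eq:smooth} give the pointwise bound
\[
|\alpha_T|\le C\big(\mathbb E|\nabla\phi_T|^{3k}\big)^{1/3}\big(P_T|\alpha|^{3/2}\big)^{2/3}\le Ce^{\kappa|z|^2/4}\norm{\alpha}.
\]
Thus $|\mathcal K\alpha_T|\le C|z|e^{\kappa|z|^2/4}\norm{\alpha}$, and $\norm{\mathcal K\alpha_T}\le C\norm{\alpha}$ by \eqref{eq:tail}. Define
\[
\mathcal H\alpha=\mathcal K\alpha_T-\int_0^TG\alpha_t\,dt .
\]
By \eqref{eq:Gbound}, $\norm{\jz^{-\nu}\mathcal H\alpha}\le C\norm{\alpha}$. By \eqref{eq:poincare} and \eqref{eq:G}, for a $2$-form $\alpha$,
\[
\dd\mathcal H\alpha+\mathcal H\dd\alpha=\alpha_T-\int_0^T\mathcal A\alpha_t\,dt=\alpha .
\]
So every $2$-form $\alpha\in C_c^\infty$ can be written as
\begin{equation}\label{eq:split}
\alpha=\dd A+\beta,\qquad\norm{\jz^{-\nu}A}\le C\norm{\alpha},\quad\norm{\jz^{-\nu}\beta}\le C\norm{\dd\alpha}.
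\end{equation}
For general coefficients, apply this with the densities $\rho_n$ of Lemma~\ref{lem:moll}. They converge locally uniformly to $\rho>0$, so the resulting $A_n,\beta_n$ are bounded in $L^2_{\mathrm{loc}}$. Weak limits along a subsequence satisfy \eqref{eq:split} in the sense of distributions, by lower semicontinuity on each ball.

\emph{Step 3: conclusion.} Let $\omega$ be as in the statement. In $L^2(\rho)$ we have $\chi_R\omega\to\omega$ and $\dd(\chi_R\omega)=\dd\chi_R\wedge\omega\to0$. Mollify these forms, apply \eqref{eq:split}, and take a weak limit. This gives $A$ with $\dd A=\omega$ and $\norm{\jz^{-\nu}A}\le C\norm{\omega}$. Then
\[
\int\chi_R|\omega|^2\rho=\int\chi_RA\cdot\delta\omega\,\rho-\int A\cdot\iota_{\nabla\chi_R}\omega\,\rho .
\]
The last integral tends to zero by \eqref{eq:cut}, because $\jz^{-1}|A||\omega|\in L^1(\rho)$. Hence $\norm{\omega}^2\le C\norm{\omega}\norm{\jz^\nu\delta\omega}$.
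\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
If $(V,W)$ satisfies \eqref{eq:dec}, then $ge^{-V}-\nabla\cdot(Me^{-V})=\nabla\cdot(We^{-V})$ is divergence free. So $e^{-V}$ is invariant and equals $\rho$. The difference $\omega$ of two admissible matrices is therefore closed and square integrable, with $\delta\omega=0$. It vanishes by Proposition~\ref{prop}.

Since $|f|\le C(\jz+|\nabla V|)$, \eqref{eq:tail} gives $\norm{\jz f}\le C$. Take $W^n=\dd A^n$ from part (ii) with $\nu=1$. By Proposition~\ref{prop}, this sequence is Cauchy in $L^2(\rho)$. Its limit satisfies
\[
\dd W=0,\qquad\delta W=f,\qquad\norm{W}\le C\norm{\jz f}.
\]
It is $C^1$ by Lemma~\ref{lem:reg} and a curl by \eqref{eq:axial}. The stated bounds follow because $|f|^2$ and $\dot s_{\mathrm{tot}}$ are comparable.

If $W'\in L^2(\rho)$ is any antisymmetric solution of $\delta W'=f$, then $W'-W$ is orthogonal to each $\dd A^n$, and hence to $W$. So $\norm{W'}^2=\norm{W}^2+\norm{W'-W}^2$, which proves minimality.
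\end{proof}

To realize the approximation by networks, replace each $A^n$ by the potential in \eqref{eq:axial}. It has $D-1$ nonzero components and lies in $C_b^\infty$. For any finite measure, tanh networks approximate such functions in mean square together with their first two derivatives~\cite[Theorem 4]{hornik}. It suffices to apply this to the measure $\jz^2(1+|\nabla V|^2)\rho$, which is finite by \eqref{eq:tail}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(iv)]
Here constants may also depend on $m$. Put $\ell=\log(1/\varepsilon)$. Suppose that $|F|\le N\jz^{2m+1}(1+|\nabla V|)$ for a constant $N$, and let $0\le k\le m+1$. Splitting the integral at $|z|^2=4\ell/\kappa$ and using \eqref{eq:tail} gives
\begin{equation}\label{eq:log}
\norm{\jz^kF}\le C\big(\ell^{k/2}\norm{F}+N\varepsilon\big).
\end{equation}
Let $h=\tilde V-V$ and $\tilde f=\tilde f_{\mathrm{irr}}$. Subtracting the two decompositions yields
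\[
g-\tilde g-\xi=M\nabla h+(f-\tilde f),\qquad\xi=(\tilde M-M)\nabla\tilde V+\nabla\cdot(M-\tilde M).
\]
By \eqref{eq:log} with $F=M-\tilde M$ and $N=C\Lambda$, we have $\norm{\xi}\le C\Lambda^2\ell^{m/2}\varepsilon$.

Lemma~\ref{lem:orth} gives $\int\nabla h\cdot f\,\rho=0$. The field $e^{-\tilde V}\tilde f=\nabla\cdot(e^{-\tilde V}\tilde W)$ is divergence free. Testing it against $\chi_Re^h$ gives
\[
\int\chi_R\nabla h\cdot\tilde f\,\rho=-\int\nabla\chi_R\cdot\tilde f\,\rho\to0,
\]
so $\int\nabla h\cdot\tilde f\,\rho=0$ as well. Therefore
\begin{equation}\label{eq:pyth}
\norm{M^{-1/2}(g-\tilde g-\xi)}^2=\norm{M^{1/2}\nabla h}^2+\norm{M^{-1/2}(f-\tilde f)}^2,
\end{equation}
and $\norm{\nabla h}+\norm{f-\tilde f}\le C\Lambda^2\ell^{m/2}\varepsilon$. Finally, $W-\tilde W$ is closed and square integrable, and
\begin{equation}\label{eq:diff}
\delta(W-\tilde W)=f-\tilde f-\tilde W\nabla h .
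\end{equation}
Proposition~\ref{prop} gives
\[
\norm{W-\tilde W}\le C\norm{\jz(f-\tilde f)}+C\Lambda\norm{\jz^{m+1}\nabla h}.
\]
Apply \eqref{eq:log} to $f-\tilde f$ with $N=C\Lambda^2$, and to $\nabla h$ with $N=C\Lambda$. The right-hand side is then at most $C\Lambda^3\ell^{m+1/2}\varepsilon$.
\end{proof}

\subsection{Linear Case}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\tilde\rho$ be a $C^1$ probability density, let $\tilde W\in C^1\cap L^1(\tilde\rho)$ take values in $\mathcal E$, and put $\tilde J=\nabla\cdot(\tilde\rho\tilde W)$. Let $\alpha$ be a smooth vector field with $|\alpha|\le C\jz$ and with $\dd\alpha$ orthogonal to $\mathcal E$ at every point. By \eqref{eq:cut},
\begin{equation}\label{eq:obs}
\int\chi_R\,\alpha\cdot\tilde J=\int\langle\dd(\chi_R\alpha),\tilde W\rangle\tilde\rho=\int\langle\dd\chi_R\wedge\alpha,\tilde W\rangle\tilde\rho\to0 .
\end{equation}
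For the given system, $f=-Ez$ and $\dd f=2E$.

For (a), note that $g-\tilde g=f-\tilde f_{\mathrm{irr}}$. If $\tilde f_{\mathrm{irr}}\notin L^2(\rho)$, both sides are infinite. Otherwise, \eqref{eq:obs} with $\tilde\rho=\rho$ and $\alpha=f$ shows that $f$ and $\tilde f_{\mathrm{irr}}$ are orthogonal in $L^2(\rho)$.

For (b), we may assume that $\tilde J$ is integrable. Take $\alpha=f/(\epsilon+|f|^2)^{1/2}$. Only its first and third components are nonzero, and they depend only on $z_1$ and $z_3$. So $\dd\alpha$ is a scalar multiple of $E$ at each point, and \eqref{eq:obs} gives $\int\alpha\cdot\tilde J=0$. Since $|\alpha|\le1$, we obtain $\int|J-\tilde J|\ge\int\alpha\cdot J$. The right-hand side tends to $\int|J|$ as $\epsilon\to0$.
\end{proof}

\subsection{Additive Noise}

\begin{proof}[Proof of Theorem~\ref{thm:add}]
(a) Apply Proposition~\ref{prop} with $\nu=0$ to $W$ and to $W-\tilde W$. In the second case use \eqref{eq:diff} and \eqref{eq:pyth}, where now $\xi=0$. Neither identity requires the errors to be small.

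For (b) and (c), a linear change of variables reduces us to $M=I$. It preserves both assumptions, with a new $K$, and both conclusions. Constants may now depend on the SDE.

(b) Let $|z_n|\to\infty$ and put $w_n(x)=\rho(z_n+x/|z_n|)/\rho(z_n)$. By \eqref{eq:fpe},
\[
\Delta w_n=b_n\cdot\nabla w_n+c_nw_n,\qquad b_n(x)=\frac{g(z_n+x/|z_n|)}{|z_n|},\quad|c_n|\le\frac{C}{|z_n|^2}.
\]
Since $g$ is Lipschitz, a subsequence of $b_n$ converges locally uniformly to a constant vector $b$. By Harnack's inequality and interior $W^{2,p}$ estimates, a further subsequence of $w_n$ converges in $C^1_{\mathrm{loc}}$ to a positive solution of $\Delta w=b\cdot\nabla w$ on $\R^D$ with $w(0)=1$.

Every positive solution of $\Delta v=\lambda^2v$ on $\R^D$ is an integral of the functions $e^{p\cdot x}$, $|p|=\lambda$, against a positive measure~\cite{cl}; for $\lambda=0$ this is Liouville's theorem. Applying this to $v=e^{-b\cdot x/2}w$ with $\lambda=|b|/2$ gives
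\[
w(x)=\int e^{p\cdot x}\,\pi(dp),
\]
where $\pi$ is a probability measure on the sphere $\{p:|p|^2=b\cdot p\}$.

For $\varphi\in C_c^\infty$, apply Lemma~\ref{lem:hardy} to $u(z)=\varphi(|z_n|(z-z_n))$ and let $n\to\infty$. This gives $\int\varphi^2w\le C\int|\nabla\varphi|^2w$, with $C$ independent of $\varphi$. The inequality fails for $w\equiv1$, so $\pi$ is not concentrated at the origin. Along the subsequence,
\[
-\frac{\nabla V(z_n)}{|z_n|}\to\nabla w(0),\qquad-\frac{g(z_n)\cdot\nabla V(z_n)}{|z_n|^2}\to b\cdot\nabla w(0)=\int|p|^2\,\pi(dp)>0 .
\]
Every sequence tending to infinity has such a subsequence, which proves (b).

(c) Let $\mathsf j=\iota_J(\dd z_1\wedge\dots\wedge\dd z_D)$. This is a closed $C^1$ form of degree $D-1$. Under the Hodge star, antisymmetric solutions $\Psi$ of $\nabla\cdot\Psi=J$ correspond isometrically to $(D-2)$-forms $\gamma$ with $\dd\gamma=\mathsf j$. Since $W=\Psi/\rho$, we need such a $\gamma\in C^1$ with $|\gamma|\le C\rho$.

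Let $\psi_t$ be the flow of $-g$, and let $O=\{U>R\}$ with $R$ large. By Assumption~\ref{as:diss}, $\psi_t(O)\subset O$ for $t\ge0$. For $z\in O$ put $\Phi(t)=\int_0^t|\psi_sz|^2\,ds$. Part (b) gives
\[
\rho(\psi_tz)\le\rho(z)e^{-c\Phi(t)},\qquad|\mathsf j|\le C|z|\rho\ \text{ on }O .
\]
Increase $R$ so that $c\Phi(t)\ge2DKt$ for all $z\in O$. Pullback by $\psi_t$ expands $k$-forms by at most $e^{kKt}$, and $|\psi_tz|\le Ce^{Kt}\jz$. It follows that $\psi_t^*\mathsf j$ and $\psi_t^*\iota_g\mathsf j$ decay exponentially in $t$, locally uniformly on $O$, and that
\[
|\psi_t^*\iota_g\mathsf j|(z)\le C\rho(z)\,\Phi'(t)\,e^{-c\Phi(t)/2}.
\]
So $\gamma_1=\int_0^\infty\psi_t^*\iota_g\mathsf j\,dt$ is continuous on $O$, and $|\gamma_1|\le C\rho$. Cartan's formula gives
\[
\mathsf j-\psi_T^*\mathsf j=\dd\int_0^T\psi_t^*\iota_g\mathsf j\,dt .
\]
For $g\in C^1$ this holds in the sense of distributions, by mollifying $g$. Letting $T\to\infty$ shows that $\dd\gamma_1=\mathsf j$ on $O$.

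Let $\zeta$ be smooth, supported in $O$, and equal to one outside a ball. The form $\mathsf j-\dd(\zeta\gamma_1)$ is continuous, closed and compactly supported. A closed, compactly supported $L^p$ form on $\R^D$ of degree between $1$ and $D-1$, with $1<p<\infty$, has a compactly supported primitive in $W^{1,p}$~\cite{cm}. Take $p>D$ and add this primitive to $\zeta\gamma_1$. We obtain a continuous $\gamma_2$ with $\dd\gamma_2=\mathsf j$ and $|\gamma_2|\le C\rho$ on $\R^D$.

It remains to gain regularity. For $D=2$, $\gamma_2$ is a function with $C^1$ gradient, and we are done. For $D\ge3$, the form $\gamma_2-\mathcal K\mathsf j$ is continuous and closed. By \eqref{eq:poincare} and mollification, it equals $\dd\beta$ with $\beta$ continuous. Split $\beta$ by a locally finite smooth partition of unity with compact supports. Each piece has a continuous exterior derivative. Mollifying each piece at a small enough scale gives a smooth $\beta'$ with $|\dd\beta'-\dd\beta|\le\rho$. Then $\gamma=\mathcal K\mathsf j+\dd\beta'$ has the required properties.
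\end{proof}

\subsection{An Example Without Dissipativity}\label{app:example}

Let $D=2$ and $M=I$. Take a smooth $\varphi$ with $0\le\varphi\le1$, supported in the unit disc and equal to one on $\{|x|\le1/2\}$. For $n\ge1$ put $r_n=10^n$ and $y_n=(4r_n,0)$, so that the discs $\{|z-y_n|\le2r_n\}$ are disjoint. Define
\[
V=c_1+\frac{|z|^2}{2}+40\sum_nr_n^2\,\varphi\Big(\frac{z-y_n}{r_n}\Big),\qquad\Theta=\sum_ne^{-20r_n^2}\varphi\Big(\frac{z-y_n}{2r_n}\Big),
\]
where $c_1$ normalizes $\rho=e^{-V}$. Let $f=e^V(\partial_2\Theta,-\partial_1\Theta)$ and $g=-\nabla V+f$.

The Hessian of $V$ is bounded. The field $f$ is supported in the annuli $r_n\le|z-y_n|\le2r_n$, where $V\le c_1+18r_n^2$, so $f$ and $\nabla f$ are bounded. Since $\nabla\cdot(\rho f)=0$ and the noise is nondegenerate, Assumption~\ref{as:basic} holds with stationary density $\rho\le Ce^{-|z|^2/2}$.

The solutions of $\delta W=f$ are $W_{12}=(\Theta+c_2)e^V$ with $c_2$ constant, and $\norm{W}^2=\int(\Theta+c_2)^2e^V$. If $c_2\ne0$, this integral diverges on the half-plane $\{z_1<0\}$. If $c_2=0$, the integrand is at least $e^{c_1}$ on each disc $\{|z-y_n|\le r_n/2\}$, and the integral again diverges. Hence no solution lies in $L^2(\rho)$.

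\end{document}
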